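# EXTENDED WELL-POSEDNESS FOR QUASIVARIATIONAL INEQUALITIES WITH POLYMATROID CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**AMS Sub. Class.:** 49J40, 49K40, 47H10, 52B40, 91A10.

**Key words:** Quasivariational inequalities, extended well-posedness, polymatroids, bisubmodular sets, contraction principle.

**Abstract:** We study quasivariational inequalities for finitely many uniformly bounded functions on a finite measure space. The constraint sets depend on the sum of the unknowns. Each component of the operator acts pointwise and is strictly increasing in its own unknown and nondecreasing in the sum. We prove extended well-posedness when the constraint sets are bisubmodular (for example, polymatroids) and jointly contractive in the $L^1$ Demyanov distance. The contraction constant may be any number below 1, and no norm compactness, strong monotonicity or Lipschitz continuity of the operator is needed. Conversely, a uniformly bounded closed convex set whose $L^1$-contractive translations always give uniqueness is bisubmodular; with $L^q$ in place of $L^1$, $1<q<\infty$, it is an order interval. In finite dimensions we also characterize the families of compact convex sets that give well-posedness for all these operators, both for constant constraint maps and for maps with a small Lipschitz constant independent of the operator.

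## 1. Introduction

A problem is well-posed when it has exactly one solution and its approximate solutions are close to that solution. The notion goes back to Tykhonov [17], and Zolezzi [20] added perturbations of the data under the name of extended well-posedness. Lucchetti & Patrone [11] treated variational inequalities, and Lignola [10] treated quasivariational inequalities (QVI). Zhang, He & Gao [19] defined extended well-posedness for QVI given by bifunctions and related it to unique solvability.

This leaves the question of when the solution is unique. Strict monotonicity does not suffice, contrary to the last assertion of [19, Corollary 5.4]: for the constraint map $S(u)=\{u\}$, every point is a solution. Following Noor & Oettli [14], one usually assumes that the projection onto $S(u)$ is $k$-Lipschitz in $u$. Nesterov & Scrimali [13] require $k$ to be smaller than the ratio of the strong monotonicity constant of the operator to its Lipschitz constant. Wachsmuth [18] improved this bound for gradients and translated sets, and gave examples on its sharpness. These conditions say nothing about an operator that is only strictly monotone.

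Results valid for a whole class of operators are known for games with fixed constraint sets. Orda, Rom & Shimkin [15] proved uniqueness for parallel links. Milchtaich [12] and Richman & Shimkin [16] characterized the two-terminal networks with unique equilibria. Harks & Timmermans [9] proved uniqueness for a subclass of polymatroids and a necessity result for matroids among set systems. Recently, Harks [7] proved uniqueness for splittable congestion games on polymatroid bases. Harks, Klimm & Peis [8] obtained $\ell^1$ sensitivity bounds for separable minimization over integral polymatroids.

In this paper we ask which constraints make a QVI extended well-posed with no condition linking them to the operator. We work with the pointwise operators of Definition 2.1 and with uniformly bounded constraint sets that depend on the sum of the unknowns.

In Section 3 we prove a contraction principle for bisubmodular sets, a signed version of polymatroids, over any finite measure space. Uniqueness in the special case of congestion games on fixed base polytopes is the result of [7]. We then show that, for translations of a single set, the principle holds exactly for bisubmodular sets, and that in $L^q$, $1<q<\infty$, it can hold only for order intervals. For one unknown in finite dimensions, we also show that the pointwise form of the operator is necessary.

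In Section 4 we consider arbitrary families of compact convex sets in $\mathbb R^m$. We give necessary and sufficient conditions for well-posedness with constant constraints and with slowly varying constraints. In Section 5 we show that, for families invariant under permutations and sign changes of coordinates, both conditions single out the bisubmodular polytopes.

Two devices are borrowed. The truncation inequality (3.2) is of the kind used by Bénilan & Crandall [2]. Condition (D) below, and its use through the Cauchy–Binet formula, come from the work of Banaji, Donnell & Baigent [1] on chemical reactions.

## 2. Preliminaries

Let $(\Omega,\mu)$ be a measure space with $0<\mu(\Omega)<\infty$. We write $\langle \xi,v\rangle=\int \xi v\,d\mu$ and
$$B_M=\{v\in L^2(\mu):|v|\le M\ \text{a.e.}\}.$$
On $B_M$ the $L^1$ and $L^2$ topologies coincide. A *constraint set* is a nonempty closed convex subset of some $B_M$, and $d_H$ is the Hausdorff distance for the $L^1$ norm. The space $\mathbb R^m$ corresponds to counting measure on $\{1,\dots,m\}$.

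Let $N\ge1$, $M>0$, $E=L^2(\mu)^N$ and $K=(B_M)^N$, and let $P$ be a Banach space. The *load* of $u\in K$ is $\bar u=u_1+\dots+u_N$. For $X\in B_{NM}$, let $S_i(X)\subseteq B_M$ be constraint sets. Put
$$S(u)=\prod_{i=1}^N S_i(\bar u),\qquad h(p,u,v)=\sum_{i=1}^N\int F_i\big(p,\omega,u_i(\omega),\bar u(\omega)\big)v_i(\omega)\,d\mu .$$
We seek $u\in K$ such that
$$(\mathrm{QVI})_p\qquad u\in S(u)\quad\text{and}\quad h(p,u,u-v)\le0,\quad\forall v\in S(u).$$
For $N=1$, dependence through the load is no restriction.

**Definition 2.1.** The bifunction $h$ is *admissible* if the functions $F_i(p,\omega,y,x)$, defined for $|y|\le M$ and $|x|\le NM$, satisfy:

(i) for each $p$, $F_i$ is bounded, measurable in $\omega$ and continuous in $(y,x)$;

(ii) $F_i$ is strictly increasing in $y$ and nondecreasing in $x$;

(iii) $\int\sup_{y,x}|F_i(p_n,\omega,y,x)-F_i(p,\omega,y,x)|\,d\mu\to0$ whenever $p_n\to p$.

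It is *affine* if $F_i=\alpha_i(\omega)y+\beta_i(\omega)x+\gamma_i(\omega)$ with bounded measurable coefficients, $\inf\alpha_i>0$ and $\beta_i\ge0$.

One may regard $F_i$ as the marginal cost of player $i$, as in [15]. An admissible $h$ need not be monotone; take $F_1=y+10x$ and $F_2=y$. When $p$ is fixed, we omit $p$ and $\omega$.

**Definition 2.2** ([19]). Let $p_n\to p$. A sequence $\{u^n\}\subset K$ is *approximating* if, for some $\varepsilon_n\downarrow0$,
$$\operatorname{dist}_E(u^n,S(u^n))\le\varepsilon_n,\qquad h(p_n,u^n,u^n-v)\le\varepsilon_n,\quad\forall v\in S(u^n).$$
The problem is *extended well-posed* if, for every $p$, it has a unique solution and all such sequences converge to it in $E$.

Let $\sigma_C(\xi)=\max_{v\in C}\langle\xi,v\rangle$ be the support function of a constraint set $C$. For $t>0$, let $\chi_t(\xi)=1_{\{\xi>t\}}-1_{\{\xi<-t\}}$.

**Definition 2.3.** A constraint set $C$ is *bisubmodular* if
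$$\sigma_C(\xi)=\int_0^\infty\sigma_C(\chi_t(\xi))\,dt,\qquad\forall\xi\in L^\infty(\mu).\tag{2.1}$$
The *Demyanov distance* $\rho(C,C')\in[0,\infty]$ is the Lipschitz constant of $\sigma_C-\sigma_{C'}$ on $L^\infty(\mu)$ (compare [5]).

By separation, $d_H\le\rho$. Translation by a bounded function preserves (2.1), and $\rho(C+\theta,C+\theta')=\|\theta-\theta'\|_1$.

Call the vectors $e_j$ and $e_j\pm e_l$ $(j\ne l)$ of $\mathbb R^m$ *roots*. The *chambers* are the components of the complement of the hyperplanes orthogonal to the roots. For a measurable partition $\pi=(A_1,\dots,A_m)$ of $\Omega$, put $\sigma_C^\pi(x)=\sigma_C(\sum_j x_j1_{A_j})$.

**Lemma 2.4.** *A constraint set $C$ is bisubmodular if and only if every $\sigma_C^\pi$ is linear on each chamber.*

*Proof.* A closed chamber has the form $\{s_1x_{j_1}\ge\dots\ge s_mx_{j_m}\ge0\}$ with $s_r=\pm1$. It is generated by the independent vectors $g_r=s_1e_{j_1}+\dots+s_re_{j_r}$. For $x=\sum\lambda_rg_r$ with $\lambda_r\ge0$, formula (2.1) reads $\sigma_C^\pi(x)=\sum\lambda_r\sigma_C^\pi(g_r)$. This proves the equivalence for step functions.

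For real $a,b$ we have $\int_0^\infty|\chi_t(a)-\chi_t(b)|\,dt=|a-b|$. Hence both sides of (2.1) are Lipschitz for the $L^1$ norm, and step functions suffice. □

*Remark 1.* In $\mathbb R^m$, these sets are the polytopes whose edges are parallel to roots, that is, the bounded bisubmodular polyhedra [6]. They include polymatroids, base polytopes, boxes and $\ell^1$ balls. For two of them, $\rho$ is the largest $\ell^1$ distance between the vertices selected by the same chamber. Evaluating $\sigma_C-\sigma_{C'}$ at $g_1,\dots,g_m$ gives
$$\rho(C,C')\le(2m-1)\,d_H(C,C').\tag{2.2}$$

Let $h$ be admissible and fix $p$. The *response* of player $i$ to $X\in B_{NM}$ on a constraint set $C\subseteq B_M$ is the point $y\in C$ with
$$\langle F_i(y,X),y-v\rangle\le0,\qquad\forall v\in C.$$
It exists and is unique, being the minimizer of the continuous strictly convex functional $y\mapsto\int\int_0^{y}F_i(t,X)\,dt\,d\mu$ on the weakly compact set $C$. Let $R_i(X)$ be the response to $X$ on $S_i(X)$, and put $\Phi=\sum_iR_i$. Then $u$ solves $(\mathrm{QVI})_p$ if and only if $u_i=R_i(\bar u)$ for all $i$. Thus solutions correspond bijectively to fixed points of $\Phi:B_{NM}\to B_{NM}$.

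**Lemma 2.5.** *Let $h$ be admissible and let each $S_i$ be $d_H$-continuous. Then each $R_i$ is continuous, and every approximating sequence satisfies $\|u_i^n-R_i(\bar u^n)\|_1\to0$.*

*Proof.* We first claim that, for $y_n,y_n'\in B_M$ and $X_n\in B_{NM}$,
$$\langle F_i(y_n,X_n)-F_i(y_n',X_n),y_n-y_n'\rangle\le o(1)\quad\Longrightarrow\quad\|y_n-y_n'\|_1\to0.\tag{2.3}$$
For small $\eta>0$, let $\kappa_\eta(\omega)$ be the minimum of $F_i(\omega,y+\eta,x)-F_i(\omega,y,x)$ over the compact range of $(y,x)$. This function is measurable and positive. The integrand in (2.3) is nonnegative, and it is at least $\eta\kappa_\eta$ where $|y_n-y_n'|\ge\eta$. So $y_n-y_n'\to0$ in measure, which proves the claim.

Let $X_n\to X$, $y_n=R_i(X_n)$ and $y=R_i(X)$. The distances from $y$ to $S_i(X_n)$ and from $y_n$ to $S_i(X)$ tend to zero. Hence
$$\langle F_i(y_n,X_n),y_n-y\rangle\le o(1),\qquad\langle F_i(y,X),y-y_n\rangle\le o(1).$$
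Since $F_i(y,X_n)\to F_i(y,X)$ in $L^1$, (2.3) gives $y_n\to y$.

Now let $\{u^n\}$ be approximating and put $y_i^n=R_i(\bar u^n)$. Taking $v=y^n$ in Definition 2.2 and using Definition 2.1(iii), we get
$$\sum_i\langle F_i(u_i^n,\bar u^n),u_i^n-y_i^n\rangle\le o(1).$$
Since the distance from $u^n$ to $S(u^n)$ tends to zero, we also have $\sum_i\langle F_i(y_i^n,\bar u^n),y_i^n-u_i^n\rangle\le o(1)$. The sum of these inequalities has $N$ nonnegative terms, and (2.3) applies to each. □

**Lemma 2.6** ([4]). *Let $D$ be a nonempty closed convex subset of a real Banach space, let $\Phi:D\to D$ be continuous, and let $0\le k<1$. Suppose that $\langle s,\Phi(X)-\Phi(X')\rangle\le k\|X-X'\|$ for all $X\ne X'$ and all norm-one functionals $s$ with $\langle s,X-X'\rangle=\|X-X'\|$. Then $\Phi$ has exactly one fixed point.*

**Lemma 2.7** ([3]). *Let $L\subseteq\mathbb R^m$ be a subspace and $\alpha$ a positive diagonal matrix. For each index set $J$ such that restriction $L\to\mathbb R^J$ is bijective, let $\Pi_Jv$ be the vector of $L$ that agrees with $v$ on $J$. Then the projection onto $L$ that is orthogonal for $\langle\alpha\,\cdot,\cdot\rangle$ is a convex combination of the maps $\Pi_J$.*

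## 3. Characterizations of Extended Well-Posedness under Contractive Constraints

We begin with an estimate that contains no constant of the operator.

**Lemma 3.1.** *Let $h$ be admissible and let $C,C'\subseteq B_M$ be constraint sets, with $C$ bisubmodular. Let $y$ and $y'$ be the responses of player $i$ to $X$ on $C$ and to $X'$ on $C'$. Then*
$$\langle s,y-y'\rangle\le\rho(C,C')\tag{3.1}$$
*for every measurable $s$ with $|s|\le1$ and $s(X-X')=|X-X'|$.*

*Proof.* Let $\xi,\xi'\in L^\infty$, and let $T$ be the truncation of $\xi-\xi'$ at $\pm\varepsilon$. We claim that
$$\sigma_C(\xi)-\sigma_C(\xi-T)\ge\sigma_C(\xi'+T)-\sigma_C(\xi').\tag{3.2}$$
By continuity, we may take $\xi,\xi'$ to be step functions on one partition $\pi$, and work with $\sigma=\sigma_C^\pi$ on $\mathbb R^m$. Put $D=\xi-\xi'-T$. Both $T$ and $D$ arise by applying an odd nondecreasing function to the coordinates of $\xi-\xi'$. Therefore
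$$\langle a,T\rangle\langle a,D\rangle\ge0\quad\text{for every root }a.$$

For almost every $x$, the segment $[x,x+D]$ has its ends in chambers and crosses the hyperplanes $a^\perp$ transversally, one at a time. At such a crossing, $\nabla\sigma$ jumps by a multiple $\lambda a$ of $a$, by Lemma 2.4 and continuity of $\sigma$. Convexity gives $\lambda\langle a,D\rangle\ge0$, and hence $\lambda\langle a,T\rangle\ge0$. So the Lipschitz function $x\mapsto\sigma(x+D)-\sigma(x)$ has a nonnegative derivative in the direction $T$ almost everywhere. It is therefore nondecreasing in that direction. Comparing its values at $\xi'$ and $\xi'+T$ gives (3.2).

Now take $\xi=-F_i(y,X)$ and $\xi'=-F_i(y',X')$. Then $y$ maximizes $\xi$ on $C$, and $y'$ maximizes $\xi'$ on $C'$. Consequently,
$$\begin{aligned}\langle T,y\rangle&\ge\sigma_C(\xi)-\sigma_C(\xi-T)\\&\ge\sigma_C(\xi'+T)-\sigma_C(\xi')\\&\ge\sigma_{C'}(\xi'+T)-\sigma_{C'}(\xi')-\varepsilon\rho(C,C')\\&\ge\langle T,y'\rangle-\varepsilon\rho(C,C').\end{aligned}$$
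Divide by $\varepsilon$ and let $\varepsilon\to0$. With $\tau=\operatorname{sign}(\xi-\xi')$, we obtain $-\langle\tau,y-y'\rangle\le\rho(C,C')$.

It remains to check that $(s+\tau)(y-y')\le0$ almost everywhere. Consider a point where $y>y'$. If $X\ge X'$ there, then $\tau=-1$ by Definition 2.1(ii). If $X<X'$, then $s=-1$. In both cases $s+\tau\le0$. The case $y<y'$ is symmetric. □

**Theorem 3.2.** *Suppose that:*

(i) *$h$ is admissible;*

(ii) *every set $S_i(X)$ is bisubmodular;*

(iii) *for some $0\le k<1$ and all $X,X'\in B_{NM}$,*
$$\sum_{i=1}^N\rho(S_i(X),S_i(X'))\le k\|X-X'\|_1.$$

*Then $(\mathrm{QVI})_p$ is extended well-posed.*

*Moreover, let $X^*$ be the load of its solution. Let $\tilde X$ be the load of a solution with the same $h$ and $p$ and arbitrary constraint sets $\tilde S_i(\cdot)\subseteq B_M$. Then*
$$\|\tilde X-X^*\|_1\le\frac1{1-k}\sum_i\rho\big(S_i(\tilde X),\tilde S_i(\tilde X)\big).\tag{3.3}$$

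*Proof.* Fix $p$. Since $d_H\le\rho$, Lemma 2.5 shows that $\Phi$ is continuous. Summing (3.1) over $i$ gives
$$\langle s,\Phi(X)-\Phi(X')\rangle\le k\|X-X'\|_1$$
for every norming functional $s$ of $X-X'$ in $L^1$. By Lemma 2.6, $\Phi$ has a unique fixed point $X^*$. So $u^*=(R_i(X^*))_i$ is the unique solution. Taking $X'=X^*$, we also get
$$(1-k)\|X-X^*\|_1\le\|X-\Phi(X)\|_1.\tag{3.4}$$

Let $\{u^n\}$ be approximating. By Lemma 2.5, $\bar u^n-\Phi(\bar u^n)\to0$, so $\bar u^n\to X^*$ by (3.4). The same lemma gives $u_i^n=R_i(\bar u^n)+o(1)\to u_i^*$ in $L^1$, hence in $L^2$.

Finally, let $\tilde u$ be the solution with load $\tilde X$. Apply Lemma 3.1 with $X=X'=\tilde X$, so that any $|s|\le1$ is allowed. It gives
$$\|R_i(\tilde X)-\tilde u_i\|_1\le\rho\big(S_i(\tilde X),\tilde S_i(\tilde X)\big).$$
Summing and using (3.4) proves (3.3). □

The example $N=1$, $S(u)=\{u\}$ shows that $k=1$ cannot be allowed. We next show that the class of sets cannot be enlarged.

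For $1\le q<\infty$, say that a constraint set $C$ has *property* $(U_q)$ if the problem with $N=1$ and $S(u)=C+\theta(u)\subseteq B_M$ has at most one solution, for every $M$, every affine $h$ and every $\theta$ with $L^q$ Lipschitz constant less than 1.

**Theorem 3.3.** *For a constraint set $C$, the following are equivalent:*

(a) *$C$ is bisubmodular;*

(b) *for all $N$, $M$ and admissible $h$, $(\mathrm{QVI})_p$ is extended well-posed whenever $S_i(X)=C+\theta_i(X)\subseteq B_M$ and $\sum_i\|\theta_i(X)-\theta_i(X')\|_1\le k\|X-X'\|_1$ with $k<1$;*

(c) *$C$ has property $(U_1)$.*

*If $C$ has property $(U_q)$ for some $q\in(1,\infty)$, then $C$ is an order interval $\{v:a\le v\le b\}$.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is clear.

Assume $(U_q)$ with $1\le q<\infty$, and fix a partition $\pi$. Let $\xi,\xi',z$ be step functions on $\pi$ with $(\xi-\xi')z>0$ everywhere. Let $y$ and $y'$ maximize $\xi$ and $\xi'$ on $C$. We claim that
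$$\|z+y-y'\|_q\ge\|z\|_q.\tag{3.5}$$
Otherwise
$$\theta(v)=-\min\Big\{1,\frac{\|v-y'\|_q}{\|z\|_q}\Big\}(z+y-y')$$
has Lipschitz constant less than 1. Take $M$ large and
$$F(v)=-\xi'+\frac{\xi-\xi'}{z}\,(v-y').$$
We have $\theta(y')=0$ and $F(y')=-\xi'$, so $y'$ is a solution. The point $u=y'-z$ satisfies $u=y+\theta(u)$ and $F(u)=-\xi$, so it is a second solution. This proves (3.5).

Replacing $z$ by $z/t$ in (3.5) and letting $t\downarrow0$ gives
$$\big\langle|z|^{q-1}\operatorname{sign}z,\ y-y'\big\rangle\ge0.$$
Where $\sigma=\sigma_C^\pi$ is differentiable, its gradient is $(\int_{A_j}y\,d\mu)_j$ for any maximizer $y$. Let $s\in\{\pm1\}^m$ and let $D$ lie in the open orthant with signs $s$. We have shown that
$$\langle\nabla\sigma(x+D)-\nabla\sigma(x),w\rangle\ge0\quad\text{for a.e. }x,$$
where $w=s$ if $q=1$, and $w$ is any vector of that orthant if $q>1$.

The distributional Hessian of the convex function $\sigma$ is a matrix measure. Write it as $H\nu$, with $\nu$ a positive Radon measure and $H(x)$ symmetric. The last inequality implies $\langle HD,w\rangle\ge0$ $\nu$-a.e. By passing to the limit, this also holds for $D=s_je_j$.

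Let $q=1$. Since $s$ is arbitrary, $H_{jj}\ge\sum_{l\ne j}|H_{jl}|$ $\nu$-a.e. Differentiating the identity $\langle x,\nabla\sigma\rangle=\sigma$ gives $H(x)x=0$ $\nu$-a.e. Hence
$$0=\langle Hx,x\rangle\ge\sum_j\Big(H_{jj}-\sum_{l\ne j}|H_{jl}|\Big)x_j^2+\sum_{j<l}|H_{jl}|\,(|x_j|-|x_l|)^2.$$
In a chamber, the numbers $|x_j|$ are nonzero and distinct, so $H=0$ there. Thus $\sigma$ is linear on each chamber, and (a) follows from Lemma 2.4.

Let $q>1$. Letting $w\to s_le_l$ gives $s_js_lH_{jl}\ge0$ for all signs, so $H_{jl}=0$ for $j\ne l$. Hence $\sigma(x)=\sum_j\sigma(x_je_j)$. The set functions $A\mapsto\sigma_C(1_A)$ and $A\mapsto-\sigma_C(-1_A)$ are therefore additive. They are bounded in modulus by a multiple of $\mu$, so they have bounded densities $b$ and $a$, with $a\le b$. The support functions of $C$ and $\{a\le v\le b\}$ agree on step functions, so the two sets coincide. □

Even for boxes, a contraction principle of this kind forces the operator to act coordinatewise.

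**Proposition 3.4.** *Let $F:\mathbb R^m\to\mathbb R^m$ be continuous and $1\le q<\infty$. Suppose that*
$$u\in C+\theta(u),\qquad\langle F(u)-p,u-v\rangle\le0,\quad\forall v\in C+\theta(u),$$
*has at most one solution for every $p\in\mathbb R^m$, every compact box $C$ (possibly degenerate) and every bounded $\ell^q$ contraction $\theta$. Then each $F_j$ is a strictly increasing function of $u_j$ alone.*

*Proof.* Suppose that $\delta=u_j-u_j'>0$ and $F_j(u)\le F_j(u')$. Take $C=[0,\delta]e_j$, $p=F(u')$ and
$$\theta(v)=u'+\min\Big\{1,\frac{\|v-u'\|_q}{\|u-u'\|_q}\Big\}(u-u'-\delta e_j).$$
This is a bounded contraction, and both $u'$ and $u$ are solutions. Hence $u_j>u_j'$ implies $F_j(u)>F_j(u')$. By continuity, $u_j=u_j'$ implies $F_j(u)=F_j(u')$. □

*Example 3.1.* Let $\Omega=(0,1)$, and let $C(g)$ be the closed convex hull of the rearrangements of $g\in B_M$. The Hardy–Littlewood formula gives $\sigma_{C(g)}(\xi)=\int_0^1\xi^*g^*$, where the star denotes decreasing rearrangement. Since $\chi_t(\xi)^*=\chi_t(\xi^*)$ a.e., the set $C(g)$ is bisubmodular. Rearrangement is nonexpansive in $L^\infty$ and $L^1$, so $\rho(C(g),C(g'))\le\|g-g'\|_1$.

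Thus, for every $L^1$ contraction $g:B_M\to B_M$, the problem with $N=1$ and $S(u)=C(g(u))$ is extended well-posed for every admissible $h$. In general, these sets are neither compact nor translates of one another.

## 4. Characterizations of Extended Well-Posedness for Families of Convex Sets

In this section we work in $\mathbb R^m$, and $\mathcal C$ is an arbitrary nonempty family of nonempty compact convex sets. Different players may use the same member of $\mathcal C$.

**Definition 4.1.** A *circuit* of a subspace $L$ is a nonzero vector of $L$ with minimal support. A circuit of a polytope is a circuit of the direction space of one of its faces, the polytope itself included. For a set $\mathcal A$ of nonzero vectors, closed under nonzero scalar multiples, consider two conditions.

**(D)** Every square submatrix of a matrix with columns in $\mathcal A$ either is singular or has no two terms of opposite signs in the expansion of its determinant.

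**(O)** For every closed orthant $O$, the linear span $V_O$ of $\mathcal A\setminus(O\cup-O)$ satisfies $V_O\cap O=\{0\}$.

Under either condition, two vectors $c,c'\in\mathcal A$ with the same sign pattern are proportional. Under (D), all their $2\times2$ minors vanish. Under (O), reflect coordinates so that $c,c'\ge0$. If they were not proportional, some $c-\lambda c'$ would have entries of both signs, and an orthant containing it would violate (O). So in both cases $\mathcal A$ lies in finitely many lines.

**Lemma 4.2.** *Let $h$ be admissible and let the $S_i$ be $d_H$-continuous. If $(\mathrm{QVI})_p$ has at most one solution for every $p$, then it is extended well-posed.*

*Proof.* By Lemma 2.5 and Brouwer's theorem, $\Phi$ has a fixed point. By the same lemma, every cluster point of an approximating sequence is a solution. Since $K$ is compact, the sequence converges. □

Let $Z(z)$ be the convex cone generated by $0$ and by those $c\in\mathcal A$ for which $c_jz_j<0$ for some $j$.

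**Lemma 4.3.** *Let $\mathcal A$ lie in finitely many lines. There is a constant $\Gamma$, depending only on $\mathcal A$ and $m$, with the following property. Suppose that $h$ is admissible, that all $S_i(X)$ are polytopes with circuits in $\mathcal A$, and that*
$$\sum_id_H(S_i(X),S_i(X'))\le k\|X-X'\|_1.\tag{4.1}$$
*If $u,u'$ solve $(\mathrm{QVI})_p$ and $z=\bar u-\bar u'$, then the $\ell^1$ distance from $z$ to $Z(z)$ is at most $\Gamma k\|z\|_1$.*

*Proof.* Difference quotients give diagonal matrices $\alpha_i>0$ and $\beta_i\ge0$ such that
$$F_i(u_i,\bar u)-F_i(u_i',\bar u')=\alpha_i(u_i-u_i')+\beta_iz.$$
For $t\in[0,1]$, put $b_i(t)=\alpha_iu_i'-F_i(u_i',\bar u')-t\beta_iz$. Let $y_i(t)$ minimize $\frac12\langle\alpha_iy,y\rangle-\langle b_i(t),y\rangle$ on $C_i(t)=S_i(\bar u'+tz)$. Then $y_i$ is continuous, $y_i(0)=u_i'$ and $y_i(1)=u_i$.

Let $W$ be a component of $\mathbb R^m\setminus\bigcup_{c\in\mathcal A}c^\perp$, and let $C$ be a polytope with circuits in $\mathcal A$. Edge directions are circuits, so all $\xi\in W$ are maximized on $C$ at the same vertex $v_W(C)$. Every vertex arises in this way. For $\xi$ in the open cone $W$,
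$$|\langle\xi,v_W(C)-v_W(C')\rangle|\le\|\xi\|_\infty\,d_H(C,C').$$
As there are finitely many $W$, it follows that $\|v_W(C)-v_W(C')\|_1\le\Gamma_1d_H(C,C')$ for a constant $\Gamma_1$. Write $v_{i,W}(t)=v_W(C_i(t))$.

Let $L$ be the direction space of the smallest face of $C_i(t)$ containing $y_i(t)$, and let $v_{i,W}(t)$ be a vertex of this face. Then
$$y_i(t)=(I-\Pi)v_{i,W}(t)+\Pi\alpha_i^{-1}b_i(t),\tag{4.2}$$
where $\Pi$ is the $\alpha_i$-orthogonal projection onto $L$. A subspace is spanned by its circuits, so only finitely many pairs $(L,W)$ occur. Thus $y_i$ is a continuous selection from finitely many Lipschitz functions (4.2). It is therefore Lipschitz, and for almost every $t$ there is a pair $(L,W)$ with
$$\dot y_i=(I-\Pi)\dot v_{i,W}-\Pi\alpha_i^{-1}\beta_iz.$$

By Lemma 2.7, $\|I-\Pi\|\le\Gamma_2$, independently of $\alpha_i$. Each $\Pi_Je_j$ is either zero or a circuit of $L$ with $j$-th coordinate 1. So the same lemma gives $-\Pi\alpha_i^{-1}\beta_iz\in Z(z)$. By (4.1), $\sum_i\dot y_i$ lies within $\Gamma_1\Gamma_2k\|z\|_1$ of the closed convex cone $Z(z)$ for almost every $t$. Its integral over $[0,1]$ is $z$, and the lemma follows. □

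**Theorem 4.4.** *The following are equivalent:*

(a) *for all $N$, $M$ and admissible $h$, every problem with constant constraints $S_i\equiv C_i\in\mathcal C$ is extended well-posed;*

(b) *every such problem with affine $h$ has at most one solution;*

(c) *all members of $\mathcal C$ are polytopes, and the set $\mathcal A$ of all their circuits satisfies (D).*

*Proof.* The implication (a)⇒(b) is clear.

(c)⇒(a). Let $z$ be the difference of the loads of two solutions, and suppose that $z\ne0$. Lemma 4.3 with $k=0$ gives $z=c_1+\dots+c_r$, with $c_l\in\mathcal A$ and $(c_l)_{j_l}z_{j_l}<0$ for suitable indices $j_l$. Let $A$ have the columns $c_l$, and let $D$ have the columns $-e_{j_l}/z_{j_l}$. Then $(I+AD^{\mathsf T})z=0$.

Each nonzero entry of $D$ has the sign of the corresponding entry of $A$. By the Cauchy–Binet formula and (D),
$$\det(I+AD^{\mathsf T})=1+\sum_{|J|=|J'|\ge1}\det A_{JJ'}\det D_{JJ'}\ge1,$$
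a contradiction. The load determines the solution, so Lemma 4.2 applies.

(b)⇒(c). We divide the proof into three steps.

*Step 1: linearization.* Let $C\in\mathcal C$, and let $w$ be a point at which the Euclidean projection $P_C$ is differentiable. Since $P_C$ is the 1-Lipschitz gradient of a convex function, $Q=P_C'(w)$ is symmetric and $0\le Q\le I$. Put $L=\operatorname{range}Q$ and $y^0=P_C(w)$.

For diagonal $\alpha>0$, let $Y(b)$ minimize $\frac12\langle\alpha y,y\rangle-\langle b,y\rangle$ on $C$. The map $Y$ is Lipschitz and is characterized by $Y=P_C(Y+b-\alpha Y)$. At $b^0=\alpha y^0+w-y^0$ its value is $y^0$, and its increments satisfy
$$\Delta Y=Q(\Delta Y+\Delta b-\alpha\Delta Y)+o(|\Delta b|).$$
The linear equation $v=Q(v+b-\alpha v)$ says that $v$ minimizes
$$\tfrac12\langle(Q^{-1}-I+\alpha)v,v\rangle-\langle b,v\rangle\quad\text{over }L,$$
where $Q^{-1}\ge I$ is the inverse on $L$. It therefore has a unique solution $v=Gb$, and $Y$ is differentiable at $b^0$ with derivative $G$.

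Let $c$ be a circuit of $L$. Take $\alpha_j=1$ on the support of $c$ and $\alpha_j=t$ elsewhere. As $t\to\infty$, the minimizers converge to the minimizer over the vectors of $L$ that vanish off this support. These vectors form the line $\mathbb Rc$. Hence
$$G\to\gamma\,cc^{\mathsf T},\qquad\gamma=\langle Q^{-1}c,c\rangle^{-1}>0.\tag{4.3}$$

*Step 2: determinants.* Let $\mathcal A'$ be the set of circuits of all subspaces $L$ obtained in Step 1. Choose $r$ sets of data as in Step 1, indexed by $l$, and diagonal matrices $\beta_l\ge0$. Put $X^0=\sum_ly_l^0$ and
$$F_l(y,X)=\alpha_ly-b_l^0+\beta_l(X-X^0).\tag{4.4}$$
The loads of the solutions are the zeros in $\mathbb R^m$ of
$$\Psi(X)=X-\sum_lY_l\big(b_l^0-\beta_l(X-X^0)\big).$$
This map differs from the identity by a bounded map, so it has degree 1 on large balls. By (b), $X^0$ is its only zero. A negative Jacobian determinant at $X^0$ would give degree $-1$. Therefore $\det(I+\sum_lG_l\beta_l)\ge0$.

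Using (4.3) and rescaling the $\beta_l$, we get $\det(I+AD^{\mathsf T})\ge0$, where $A$ has arbitrary columns $c_l\in\mathcal A'$ and $D$ has the columns $\beta_lc_l$. Now $\det(I+tAD^{\mathsf T})=\det(I+tD^{\mathsf T}A)$, so letting $t\to\infty$ gives $\det(D^{\mathsf T}A)\ge0$.

For distinct rows $j_1,\dots,j_r$, take $\beta_l=e_{j_l}e_{j_l}^{\mathsf T}$. Then
$$\Big(\prod_l(c_l)_{j_l}\Big)\det\big((c_{l'})_{j_l}\big)_{l,l'}\ge0.$$
The order of the rows is arbitrary, so every nonzero term of a nonzero minor has the sign of that minor. Thus $\mathcal A'$ satisfies (D), and it lies in finitely many lines.

*Step 3: polyhedrality.* Let $C\in\mathcal C$, and let $W$ be a component of $\mathbb R^m\setminus\bigcup_{c\in\mathcal A'}c^\perp$. The set $U=\{w:w-P_C(w)\in W\}$ is open. Since $P_C$ is constant along normal rays, $L\perp w-P_C(w)$ at every point $w$ of differentiability. If $w\in U$, then $L$ has no circuit, so $Q=0$. By Rademacher's theorem, $P_C$ is locally constant on $U$.

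If $y$ maximizes $\xi\in W$ on $C$, then $y+\xi\in U$. So $P_C=y$ near $y+\xi$, and $\sigma_C=\langle\cdot,y\rangle$ near $\xi$. Hence $\sigma_C$ is linear on each of the finitely many sets $W$, and $C$ is a polytope.

Finally, take $y$ in the relative interior of a face and $\xi$ in the relative interior of its normal cone. Near $w=y+\xi$, the map $P_C$ is affine, and the range of its derivative is the direction space of that face. Thus $\mathcal A\subseteq\mathcal A'$, which proves (c). □

For constraints that vary with the load, a stronger condition is needed.

**Theorem 4.5.** *The following are equivalent:*

(a) *there is $k>0$ such that, for all $N$, $M$ and admissible $h$, $(\mathrm{QVI})_p$ is extended well-posed whenever all $S_i(X)$ are translates of members of $\mathcal C$ and (4.1) holds;*

(b) *all members of $\mathcal C$ are polytopes, and the set $\mathcal A$ of all their circuits satisfies (O).*

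*Proof.* Assume (b), and let $z$ lie in a closed orthant $O$. A circuit $c$ with $c_jz_j<0$ for some $j$ is not in $O$, so it lies in $V_O$ or in $-O$. Hence $Z(z)\subseteq V_O-O$.

By (O), the polyhedral cone $V_O-O$ meets $O$ only at 0. Compactness then gives $\kappa>0$ such that $\operatorname{dist}(z,Z(z))\ge\kappa\|z\|_1$ for all $z$. If $\Gamma k<\kappa$, Lemmas 4.3 and 4.2 give (a).

Conversely, assume (a). By Theorem 4.4, the members of $\mathcal C$ are polytopes. Suppose that (O) fails. Then
$$z^0=c_1+\dots+c_r\in O\setminus\{0\}$$
for some orthant $O$ and circuits $c_l\notin O\cup-O$. For each $l$, choose a polytope of $\mathcal C$ and a face having the circuit $c_l$. Use Step 1 of the preceding proof at a point $w$ chosen as at the end of Step 3. The resulting map $Y_l$ is affine near $b_l^0$.

Given $\varepsilon>0$, choose $z$ in the interior of $O$ with $\|z-z^0\|_1<\varepsilon$. Each $c_l$ has a coordinate of sign opposite to that of $z$. So there are diagonal $\beta_l\ge0$ with $\gamma_l\langle\beta_lc_l,z\rangle=-1$. By (4.3), we can choose the $\alpha_l$ so that
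$$e=z+\sum_{l=1}^rG_l\beta_lz\quad\text{satisfies}\quad\|e\|_1<2\varepsilon.$$

Add a player with index 0. Choose $C_0\in\mathcal C$, a vertex $y_0^0$ of $C_0$, and an interior point $\xi$ of its normal cone. Put $X^0=\sum_{l=0}^ry_l^0$ and
$$F_0(y,X)=y-y_0^0-\xi,\qquad S_0(X)=C_0+\theta(X),\qquad\theta(X)=\min\Big\{\delta,\frac{\|X-X^0\|_1}{\|z\|_1}\Big\}e.$$
Give the other players their constant sets and the operators (4.4), and take $M$ large.

For small $\delta>0$, we have $R_0(X)=y_0^0+\theta(X)$. Therefore $\Phi(X^0)=X^0$ and
$$\Phi(X^0+\delta z)=X^0+\delta e-\delta\sum_{l=1}^rG_l\beta_lz=X^0+\delta z.$$
So there are two solutions. Yet (4.1) holds with the constant $\|e\|_1/\|z\|_1$, which tends to 0 with $\varepsilon$. This contradicts (a). □

*Example 4.1.* A family consisting of one segment always satisfies (O). Now let $\mathcal C$ consist of two segments in $\mathbb R^3$ with directions $(1,1,-1)$ and $(0,-1,1)$. Condition (D) holds, so every problem with constant constraints is extended well-posed. Condition (O) fails for $O=\mathbb R^3_+$, because the two directions add up to $(1,0,0)$. Thus an arbitrarily weak dependence on the load can destroy uniqueness.

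## 5. Conditions for Extended Well-Posedness

We continue to work in $\mathbb R^m$. For symmetric families, the conditions of Section 4 reduce to the one of Section 3.

**Theorem 5.1.** *Let $\mathcal C$ be a nonempty family of nonempty compact convex sets, invariant under permutations and sign changes of the coordinates. The following are equivalent:*

(a) *every problem with affine $h$ and constant constraints from $\mathcal C$ has at most one solution;*

(b) *every member of $\mathcal C$ is bisubmodular;*

(c) *for all $N$, $M$ and admissible $h$, $(\mathrm{QVI})_p$ is extended well-posed whenever all $S_i(X)$ are translates of members of $\mathcal C$ and (4.1) holds with $k<1/(2m-1)$.*

*Proof.* Theorem 3.2 and (2.2) give (b)⇒(c), and (c)⇒(a) is clear.

Assume (a). By Theorem 4.4, the members of $\mathcal C$ are polytopes whose circuits satisfy (D). Suppose that a circuit has three nonzero coordinates $a_1,a_2,a_3$. Sign changes produce the submatrix
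$$\begin{pmatrix}a_1&a_1&a_1\\a_2&-a_2&a_2\\a_3&a_3&-a_3\end{pmatrix}.$$
Its determinant is $4a_1a_2a_3$, while each of its six terms has modulus $|a_1a_2a_3|$. This contradicts (D).

If a circuit has exactly two nonzero coordinates $a_1,a_2$, exchanging them produces the minor $a_1^2-a_2^2$, which must vanish by (D). So every circuit, and in particular every edge, is parallel to a root. Remark 1 gives (b). □

For polymatroids, the hypothesis of Theorem 3.2 can be checked on the rank functions. Let $f$ be a submodular function on the subsets of $\Omega=\{1,\dots,m\}$ with $f(\emptyset)=0$, and write $v(A)=\sum_{j\in A}v_j$. The base polytope of $f$ is
$$\{v:v(A)\le f(A)\ \forall A,\ v(\Omega)=f(\Omega)\}.$$
If $f$ is also nondecreasing, its polymatroid is $\{v\ge0:v(A)\le f(A)\ \forall A\}$. For a set function $g$, put
$$\operatorname{Var}g=\max_{\emptyset=A_0\subsetneq\dots\subsetneq A_m=\Omega}\ \sum_{r=1}^m|g(A_r)-g(A_{r-1})|.$$

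**Corollary 5.2.** *Suppose that:*

(i) *$h$ is admissible;*

(ii) *for each $i$, the sets $S_i(X)$ are either all the base polytopes, or all the polymatroids, of functions $f_{i,X}$ as above;*

(iii) *$\sum_i\operatorname{Var}(f_{i,X}-f_{i,X'})\le k\|X-X'\|_1$ for some $k<1$ and all $X,X'$.*

*Then $(\mathrm{QVI})_p$ is extended well-posed.*

*Proof.* A chamber fixes the order and the signs of the coordinates. By the greedy algorithm [6], all functionals in a chamber are maximized at one vertex. The nonzero coordinates of this vertex are increments of $f_{i,X}$ along a chain that depends only on the chamber. Hence $S_i(X)$ is bisubmodular, and Remark 1 gives
$$\rho(S_i(X),S_i(X'))\le\operatorname{Var}(f_{i,X}-f_{i,X'}).$$
The conclusion follows from Theorem 3.2. □
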